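# On the number of integer variables in single-level reformulations of the European entry-exit gas market with market power

Claude

*Autonomous unpublished manuscript*

## Abstract

Grimm et al. (2025) reduce a four-level model of the European entry-exit gas market with a monopolistic seller to a single-level problem. For $N$ entries and exits and $\tau\ge2$ time periods, their description of the market has $\Theta(N\tau)$ complementarity constraints, each of which costs one binary variable in the usual linearization. We determine how far this number can be reduced. We keep their assumptions of linear demand, common intercepts within price groups, and no booking fees at exits.

With bounded variables, the market has an exact mixed-integer linear formulation of polynomial size with $O(N\log\tau)$ binary variables. Conversely, in the worst case, every mixed-integer convex formulation needs $\Omega(N\log\tau)$ integer variables, whatever its size and even if it describes only the nominations. For $\tau\ge N\ge3$, the worst-case number is $N\log_2\tau\pm O(N\log N)$.

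On trees with pairwise distinct supply costs, we also solve the decision version of the entire single-level problem in time $\tau^{O(N)}$, up to a polynomial factor and a factor that depends only on the number of nodes. Under the exponential time hypothesis, the exponent cannot be reduced to $o(N)$, even for one entry and a uniform price.

**Keywords** Multilevel optimization · Mixed-integer formulations · Lower bounds · Gas markets · Market power

**Mathematics Subject Classification** 90C11 · 90C26 · 90C60 · 91B24

## 1 Introduction

We study the size of exact optimization models for the European entry-exit gas market. In this market, the transmission system operator (TSO) sets technical capacities and booking prices for a long horizon. Traders book capacity once and then nominate quantities in every period. Thus, a few long-term decisions govern a large number of short-term decisions.

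Grimm et al. [9] model this interaction for a monopolistic seller and price-taking buyers. They merge the two market levels into a concave quadratic problem and pass its Karush–Kuhn–Tucker (KKT) conditions to the TSO. With $N$ entries and exits and $\tau$ periods, this gives $\Theta(N\tau)$ complementarity constraints. In their experiments, the horizon is a serious obstacle. All 30 instances with 4 periods are solved within six hours, but only 23 of those with 16 periods are. This raises the question of whether every period really adds new discrete decisions.

We show that the right dependence on the horizon is logarithmic. Under the assumptions of [9], we prove the following for $\tau\ge2$.

(i) The market with bounded variables has a polynomial-size mixed-integer linear formulation with $N\log_2\tau+O(N\log(1+\min\{N,\tau\}))$ binary variables (Theorem 3.3).

(ii) For every choice of price groups, there are single-entry instances for which every mixed-integer convex formulation needs at least $(N-1)\log_2\tau$ integer variables. For any number of entries, at least two exits, and $\tau\ge N$, there are instances that need at least $N\log_2\lfloor\tau/N\rfloor$ (Theorem 4.2).

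(iii) On a fixed tree with pairwise distinct supply costs, the decision version of the TSO's problem is solvable in polynomial time. Under the exponential time hypothesis (ETH), the degree of the polynomial has to grow linearly in $N$ (Theorems 5.1 and 5.2).

Results (i) and (ii) concern the market levels. The gas physics and the TSO's budget constraint remain as in [9].

Three strands of the literature are relevant. The first treats the entry-exit system under perfect competition [2, 10, 15]. Computing technical capacities is NP-hard [14], and checking a booking is coNP-hard [18]. These hardness results concern the transport of all nominations within given capacities. In [9] and here, only the realized nominations have to be transported.

The second strand studies the complexity of bilevel problems. Linear bilevel problems have KKT-based mixed-integer formulations of polynomial size [3, 8]. They are tractable if the number of lower-level variables is fixed [6], but remain NP-complete with a single upper-level variable [17]. Our lower level grows with the horizon, so the small number of TSO decisions alone does not explain (i) or (iii).

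The third strand asks how many integer variables a formulation needs [4, 12, 20]. We use the midpoint lemma of Lubin, Vielma, and Zadik [12], logarithmic encodings as in [20], and the classical simulation of Boolean circuits by linear constraints [19]. We also use the link between Helly's theorem and lexicographic optimization [1], in the manner of a sample compression scheme [7]. Our contributions are a nested compression of the market's active sets and the market instances that prove the lower bounds. To the best of our knowledge, neither a sublinear upper bound in $\tau$ nor a lower bound was known for the number of integer variables in this model.

Section 2 recalls the model. Sections 3 and 4 contain the upper and lower bounds, Sect. 5 treats the running time, and Sect. 6 concludes.

## 2 The model with a monopolistic seller

The network is a weakly connected directed graph $(V,E)$ with $n\ge1$ entries $V_+$ and $m\ge1$ exits $V_-$. We set $N=n+m$. The exits are partitioned into price groups $V_1,\dots,V_k$, and $i(u)$ denotes the group of exit $u$. The periods are $T=\{1,\dots,\tau\}$. All data are rational, and $L$ is their encoding length.

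Entry $v$ has variable cost $c_v>0$, and $c_{\min}$ is the smallest of these costs. Throughout, we impose Assumptions 2.1 and 2.2 of [9] on demand and fees. Thus, exit $u\in V_i$ has inverse demand $a_{it}-b_{ut}q$ in period $t$, with $a_{it},b_{ut}>0$, and exits pay no booking fees.

### 2.1 The market levels

The TSO chooses exit capacities $x_u\ge0$, entry capacities $X_v\ge0$, and booking price floors $f_v\ge0$. The seller books $K_v$, nominates $g_{vt}$, and charges the price $a_{it}-y_{it}$ in group $i$. The buyers nominate $q_{ut}$. By [9, Lemma 3.2], for $x>0$ the two market levels are equivalent to

$$
\begin{aligned}
\max_{K,g,q,y}\quad&\sum_{t\in T}\Big(\sum_{u\in V_-}\big[(a_{i(u)t}-b_{ut}q_{ut})q_{ut}-(y_{i(u)t}-b_{ut}q_{ut})x_u\big]-\sum_{v\in V_+}c_vg_{vt}\Big)-\sum_{v\in V_+}f_vK_v\\
\text{s.t.}\quad&K_v\le X_v\quad[\kappa_v],\qquad 0\le g_{vt}\le K_v\quad[\gamma^-_{vt},\gamma^+_{vt}],\qquad \sum_uq_{ut}=\sum_vg_{vt}\quad[\lambda_t],\\
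&0\le q_{ut}\le x_u\quad[\gamma^-_{ut},\gamma^+_{ut}],\qquad b_{ut}q_{ut}\le y_{i(u)t}\quad[\alpha_{ut}].
\end{aligned}\tag{1}
$$

As in the single-level problem of [9], we also admit $x_u=0$. A *market outcome* is a tuple $(x,X,f,K,g,q,y)$ in which $(K,g,q,y)$ solves (1). Outcomes are characterized by primal feasibility, nonnegativity of $\kappa,\gamma^\pm,\alpha$, complementarity, and the equations

$$\sum_t\gamma^+_{vt}=f_v+\kappa_v,\tag{2a}$$

$$\gamma^+_{vt}-\gamma^-_{vt}=\lambda_t-c_v,\tag{2b}$$

$$\sum_{u\in V_i}\alpha_{ut}=\sum_{u\in V_i}x_u,\tag{2c}$$

$$\gamma^+_{ut}-\gamma^-_{ut}=a_{i(u)t}-\lambda_t+b_{ut}(x_u-2q_{ut}-\alpha_{ut}).\tag{2d}$$

There are $n+(2n+3m)\tau$ complementarity constraints.

For $U>0$, let $\mathcal M(U)$ be the set of outcomes with all coordinates in $[0,U]$. Let $\mathcal Q(U)$ be its projection onto the nominations $(g,q)$.

A *mixed-integer convex formulation* of $S\subseteq\mathbb R^d$ with $r$ integer variables is a convex set $\mathcal C\subseteq\mathbb R^{d+d'+r}$ such that $S$ is the projection of $\mathcal C\cap(\mathbb R^{d+d'}\times\mathbb Z^r)$. It is *linear* if $\mathcal C$ is a polyhedron. Every formulation of $\mathcal M(U)$ is also one of $\mathcal Q(U)$.

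### 2.2 The problem of the TSO

Nominations are *transportable* if, in every period, they admit a flow $F_{et}$ and pressures $p_{ut}$ within given bounds such that $p_{ut}^2-p_{vt}^2=\Lambda_eF_{et}|F_{et}|$ on every arc $e=(u,v)$. Upper pressure bounds may be infinite. The transport cost is $\Phi=\sum_t\sum_ec_t^{\rm trans}\Lambda_eF_{et}^2$, where $\Lambda_e,c^{\rm trans}_t>0$. The fixed network cost is $C\ge0$.

The single-level problem [9, Problem (21)] reads

$$
\begin{aligned}
\max\quad&\sum_t\Big(\sum_u\big(a_{i(u)t}q_{ut}-\tfrac12b_{ut}q_{ut}^2\big)-\sum_vc_vg_{vt}\Big)-\Phi-C\\
\text{s.t.}\quad&(x,X,f,K,g,q,y)\text{ is a market outcome},\\
&(g,q)\text{ is transportable},\qquad\sum_vf_vK_v=\Phi+C.
\end{aligned}\tag{3}
$$

### 2.3 Decomposition by periods and price groups

For fixed $z=(x,K)\in\mathbb R^N_{\ge0}$, Problem (1) splits into $\tau$ *period problems*. If a multiplier $\lambda_t$ is also fixed, the exit variables of period $t$ solve the *group problems*

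$$
\max_{q,y}\ \sum_{u\in V_i}\big[(\theta-b_uq_u)q_u-(y-b_uq_u)x_u\big]\quad\text{s.t.}\quad0\le q_u\le x_u,\quad b_uq_u\le y,\quad u\in V_i.\tag{4}
$$

Here, $\theta=a_{it}-\lambda_t$, and we drop the indices $i,t$ where possible. All these concave quadratic problems are feasible and bounded, and hence solvable.

**Remark 2.1** Take any $z\ge0$ and any solutions and multipliers of the period problems. By (2a), they form a market outcome with $X=K$ and any floors $0\le f_v\le\sum_t\gamma^+_{vt}$; cf. [9, Lemma 3.3]. Conversely, the floors of every outcome satisfy these inequalities. If $K_v>0$, then $\gamma^+_{vt}=\max\{0,\lambda_t-c_v\}$.

**Lemma 2.2** *Consider a solution of a period problem with multiplier $\lambda$, and a group $V_i$. Let $A=\{u\in V_i:q_u<x_u\}$. Then the following holds.*

*(a) $q_u=\min\{x_u,y/b_u\}$ for all $u\in V_i$. This is true for every solution of (4), for any $\theta$.*

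*(b) If $g_v<K_v$, then $\lambda\le c_v$. If $g_v>0$, then $\lambda\ge c_v$.*

*(c) $b_uq_u\le\max\{0,a-c_{\min}\}/2$ for all $u\in V_i$.*

*(d) If $A\ne\emptyset$, then*
$$y\ge\frac{a-\lambda}2-\frac{\sum_{u\in V_i\setminus A}q_u}{2\sum_{u\in A}1/b_u}.$$

*Proof* (a) Suppose that $q_u<x_u$ and $b_uq_u<y$. Then $\gamma_u^+=\alpha_u=0$, and (2d) gives $\theta\le b_u(2q_u-x_u)<y$. Any $w\in V_i$ with $\alpha_w>0$ has $b_wq_w=y>0$ and thus $\gamma^-_w=0$. By (2d),
$$b_w\alpha_w\le\theta-2y+b_wx_w<b_wx_w.$$
Hence $\alpha_w\le x_w$ for all $w\in V_i$, while $\alpha_u=0<x_u$. This contradicts (2c).

(b) This follows from (2b) and complementarity.

For (c) and (d), let $Q(s)=\sum_{u\in V_i}\min\{x_u,s/b_u\}$. At points that satisfy (a), the objective of (4) equals $(\theta-y)Q(y)$. Thus, $y$ maximizes $(\theta-s)Q(s)$ over $s\ge0$.

(c) We may assume $q_u>0$. Then $y>0$, $Q(y)>0$, and $\lambda\ge c_{\min}$. The left derivative $Q'_-(y)\ge0$ satisfies $(\theta-y)Q'_-(y)\ge Q(y)\ge yQ'_-(y)$. It is therefore positive, and $b_uq_u\le y\le\theta/2$.

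(d) The right derivative of $Q$ at $y$ is $Q'_+=\sum_{u\in A}1/b_u$. Optimality gives $(\theta-y)Q'_+\le Q(y)=yQ'_++\sum_{u\in V_i\setminus A}q_u$. ∎

## 3 A reformulation with logarithmically many binary variables

We first show that a few active sets determine all others. We then encode these active sets by a short bit string and let linear constraints decode it.

### 3.1 Compression of active sets

Let $\Omega\subseteq\mathbb R^d$ with $d\ge1$. Consider polynomially many maps $\sigma_h$, $h\in\mathcal H$, from $\Omega$ to bit strings of polynomial length. We call this family *polyhedral* if it has two properties.

- For rational $z\in\Omega$, the value $\sigma_h(z)$ is computable in polynomial time.
- Given $h$ and a value $s$ of $\sigma_h$, one can compute in polynomial time a rational system of weak and strict linear inequalities whose solution set projects onto $\sigma_h^{-1}(s)$.

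**Lemma 3.1** *For a polyhedral family, there is a polynomial-time algorithm with the following property. For every $z\in\Omega$, there is a nonempty $B\subseteq\mathcal H$ with $|B|\le d$ such that the algorithm computes $(\sigma_h(z))_{h\in\mathcal H}$ from $(h,\sigma_h(z))_{h\in B}$.*

*Proof* Combine the systems for the values $\sigma_h(z)$, $h\in\mathcal H$, using separate auxiliary variables. The combined system is feasible, and its encoding length has a polynomial bound that is independent of $z$. By the standard estimates [16, Chap. 10], it has a solution with coordinates in $[-\rho,\rho]$ and slack at least $1/\rho$ in every strict inequality. Here, $\rho=2^{\operatorname{poly}(L)}$ is independent of $z$.

Add these bounds and slacks to the system of each $h$, and let $C_h\subseteq\mathbb R^d$ be the projection of its solution set. The sets $C_h$ are polytopes with nonempty intersection, and $\sigma_h$ takes the value $\sigma_h(z)$ on all of $C_h$. Let $z^*$ be the lexicographic minimum of the intersection.

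The points lexicographically smaller than $z^*$ form a nonempty convex set $C_0$ that misses $\bigcap_{h\in\mathcal H}C_h$. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. They include $C_0$ and at least one other set. Thus, $z^*$ is the lexicographic minimum of $\bigcap_{h\in B}C_h$ for some $B$ with $1\le|B|\le d$.

The algorithm finds $z^*$ by solving $d$ linear programs and returns $\sigma_h(z^*)=\sigma_h(z)$ for all $h$. ∎

To apply this lemma, we make the solutions of the period and group problems unique. The vector $q$ is unique by strict concavity. If a group has positive total capacity, optimality forces $y=\max_{u\in V_i}b_uq_u$. Otherwise, we call the group *closed*, and we may impose the same equation without losing optimality. Finally, we merge entries of equal cost into *classes* by adding their bookings and nominations. By Lemma 2.2(b), classes are filled in the order of their costs, so their nominations are unique. We call the resulting solutions *normalized*.

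Let $\sigma_t(x,K)$ be the set of active inequalities at the normalized solution of the merged period problem. Define $\sigma_{it}(x,\lambda_t)$ in the same way for (4).

Both families are polyhedral. The first property holds because concave quadratic maximization over a polyhedron is solvable in polynomial time [11]. For the second, take the KKT conditions together with nonnegativity of the capacities and bookings. Turn the inequalities in the given active set into equations. Make all other primal inequalities strict and set their multipliers to zero. The active set contains an inequality $b_uq_u\le y$ from every group concerned, so every solution of this linear system is normalized. Its projection is therefore the required level set.

**Lemma 3.2** *Let $\tau_0=\min\{N,\tau\}$. There is a polynomial-time decoder such that, for every $z=(x,K)\ge0$, some string of*
$$N\log_2\tau+O(N\log(1+\tau_0))$$
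*bits is decoded to $Z=\{v:K_v=0\}$ and $(\sigma_t(z))_{t\in T}$.*

*Proof* We record $Z$ with $n$ bits and apply Lemma 3.1 three times.

*Periods.* Apply the lemma to $(\sigma_t)_{t\in T}$ in dimension $N$. It suffices to encode $\sigma_t(z)$ for $t$ in a set $T_0$ with $|T_0|\le\tau_0$. We record $T_0$ as an $N$-tuple with repetitions, using $\lceil N\log_2\tau\rceil$ bits.

Given $Z$, the entry part of $\sigma_t(z)$ is determined by the most expensive class in use, if any, and by whether this class is full. These are at most $2n+1$ possibilities. Recording them for all $t\in T_0$ takes $O(\tau_0\log(1+N))$ bits. This is $O(N\log(1+\tau_0))$, because $s^{-1}\log(1+s)$ is decreasing.

*Price groups.* Choose a multiplier $\lambda_t$ for each $t\in T_0$. The exit part of $\sigma_t(z)$ consists of the sets $\sigma_{it}(x,\lambda_t)$. View these as functions of $(x,(\lambda_t)_{t\in T_0})$, which has dimension at most $2N$. By the lemma, it suffices to encode them for a set $B$ of at most $2N$ pairs $(i,t)$.

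*Exits.* For $(i,t)\in B$, let $y_{it}$ be the normalized value. By Lemma 2.2(a), the set $\sigma_{it}$ is determined by the signs of
$$x_u,\qquad y_{it},\qquad b_{ut}x_u-y_{it},\qquad u\in V_i.$$
These sign triples, indexed by $(u,t)$, form a polyhedral family in the variables $(x,(y_{it})_{(i,t)\in B})$. The dimension is at most $3N$. Hence, it suffices to record the triples for a set $B'$ of at most $3N$ pairs $(u,t)$, which takes $O(N)$ bits.

It remains to record $B$ and $B'$. Each has at most $3N$ elements from a ground set of size at most $N\tau_0$. The number of such subsets is at most
$$\binom{N\tau_0+3N}{3N}\le\big(e(1+\tau_0/3)\big)^{3N}.$$
We record the rank of each subset, ordered by size and then lexicographically. This takes $O(N\log(1+\tau_0))$ bits and can be inverted in polynomial time using binomial coefficients.

The decoder runs the three algorithms of Lemma 3.1 in reverse order. ∎

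### 3.2 The mixed-integer linear formulation

**Theorem 3.3** *Given an instance and a rational $U>0$, one can compute in polynomial time a mixed-integer linear formulation of $\mathcal M(U)$ with at most*
$$N\log_2\tau+O\big(N\log(1+\min\{N,\tau\})\big)$$
*binary variables and no other integer variables.*

*Proof* Keep the linear KKT conditions and the bounds $[0,U]$. Replace each complementarity constraint, with slack $s$ and multiplier $\mu$, by
$$s\le M(1-w),\qquad\mu\le Mw.\tag{5}$$
We call $w$ a *switch*. The $n$ switches of $K_v\le X_v$ are binary variables. All other switches are computed from the output of the decoder in Lemma 3.2, by the following rules.

- The switch of an exit inequality in period $t$ is one exactly if the inequality belongs to $\sigma_t(z)$. As an exception, the switches of $b_{ut}q_{ut}\le y_{it}$ are zero in closed groups. A group is recognized as closed if both bounds on each of its nominations are active.
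- The switch of $g_{vt}\ge0$ is one exactly if $v\in Z$ or the class of $v$ nominates zero.
- The switch of $g_{vt}\le K_v$ is one exactly if $v\in Z$ or the class of $v$ is full.

Stop this computation at its polynomial time bound, and let it return arbitrary bits on invalid strings. It can then be converted in polynomial time into a circuit of AND and NOT gates. The inputs of the circuit are our remaining binary variables. Each gate gets a continuous variable $w$. For a NOT gate, we impose $w=1-w'$. For an AND gate, we impose
$$0\le w,\qquad w\le w',\qquad w\le w'',\qquad w\ge w'+w''-1.$$
By induction, binary inputs force all gate variables to their Boolean values. Thus, every feasible point satisfies complementarity and projects into $\mathcal M(U)$.

Conversely, take an outcome in $\mathcal M(U)$ with multipliers, and choose the string that encodes its vector $z$. Set the switch of $K_v\le X_v$ to one exactly if this inequality is active. We claim that $w=1$ implies $s=0$ and that $w=0$ implies $\mu=0$.

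For the bookings and for groups that are not closed, the switches mark exactly the active inequalities. In a closed group, both bounds on $q$ are active, and $\alpha=0$ by (2c). At an entry, $w=1$ clearly implies $s=0$. If $K_v>0$ and $\gamma^-_{vt}>0$, then $\gamma^+_{vt}=0$ and $\lambda_t<c_v$. The whole class of $v$ then nominates zero, so the switch is one. Similarly, $K_v>0$ and $\gamma^+_{vt}>0$ imply $\lambda_t>c_v$, so the class is full. This proves the claim.

Finally, we choose $M$. Fix the switches and impose the corresponding equations $s=0$ or $\mu=0$ in place of (5). The result is a pointed rational polyhedron of polynomial encoding length. The coordinates of the outcome are bounded, so recession directions change only multipliers. The given outcome therefore has a preimage in the convex hull of the vertices. Vertex coordinates are bounded by a computable number of polynomial encoding length that does not depend on the switches [16, Chap. 10]; cf. [3]. Let $M$ exceed this number and $U$. ∎

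### 3.3 Time-independent slopes

All test instances in [9] have time-independent slopes and the same intercept in all price groups. For this class, no circuit is needed.

**Proposition 3.4** *Suppose that $b_{ut}=b_u$ and $a_{it}=a_t$. Then $\mathcal M(U)$ has a mixed-integer linear formulation with $O(N\tau)$ variables and constraints and with*
$$n+(2n+3m)\lceil\log_2(\tau+1)\rceil$$
*binary variables.*

*Proof* Order the periods such that $a_1\le\dots\le a_\tau$, and fix $z$. The period objective depends on $t$ only through the term $a_t\sum_uq_u$. Adding the optimality inequalities of two periods, and using uniqueness of $q$ in case of ties, shows that total sales are nondecreasing in $a_t$. In the same way, the sales of each group are nondecreasing in $\theta_t=a_t-\lambda_t$.

Let $s<t$. If $\theta_s\le\theta_t$, every group buys at least as much in $t$ as in $s$. Otherwise, every group buys at most as much in $t$. Since total sales do not fall, each group then buys the same amount in both periods.

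Thus, group sales are nondecreasing in $t$. By Lemma 2.2(a) and (b), so are the normalized values $y_{it}$, the nominations $q_{ut}$, and the class nominations. Hence, each of the $2n+3m$ sequences of switches in the proof of Theorem 3.3 is monotone in a known direction.

We model a nondecreasing sequence with weights $\eta_0,\dots,\eta_\tau\ge0$ that sum to one, and we set $w_t=\sum_{j<t}\eta_j$. We require $\sum_j\eta_j\operatorname{bin}(j)$ to be a binary vector, where $\operatorname{bin}(j)$ is the binary expansion of $j$; cf. [20]. The expansions are distinct vertices of a cube, so $\eta$ must be a unit vector. Nonincreasing sequences are modeled through $1-w_t$. ∎

For the 11-node instance of [9], with three entries, three exits, and 16 periods, the count falls from 243 to 78. With 8760 hourly periods, it would fall from 131,403 to 213.

## 4 Lower bounds

We now show that Theorem 3.3 is essentially optimal. The bounds hold for the nominations alone, so they cannot be avoided by eliminating capacities, prices, or multipliers.

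**Lemma 4.1** (Midpoint lemma [12]) *Suppose that $S$ contains $w$ points whose pairwise midpoints lie outside $S$. Then every mixed-integer convex formulation of $S$ has at least $\log_2w$ integer variables.*

Indeed, with fewer integer variables, two of the points have preimages whose integer parts agree modulo 2. The midpoint of these preimages is feasible.

**Theorem 4.2** *Fix $n,m,\tau\ge1$ and any partition of the exits into price groups. There are data such that, for all sufficiently large $U$, every mixed-integer convex formulation of $\mathcal Q(U)$ has at least*

*(a) $m\log_2\tau$ integer variables, where the data satisfy $b_{ut}=1$ and $a_{it}=a_t$;*

*(b) $N\log_2\lfloor\tau/N\rfloor$ integer variables, provided that $m\ge2$ and $\tau\ge N$.*

*Proof* In both parts, we construct finitely many outcomes by Remark 2.1 and let $U$ bound their coordinates. We then show that the midpoint $(\bar g,\bar q)$ of the nominations of any two belongs to no market outcome. In particular, the nominations are distinct. We number the entries $1,\dots,n$.

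(a) Let $c_1=c_{\min}=1$, $R=2m+1$, and $a_t=1+2R^t$. For $r\in\{0,\dots,\tau-1\}^{V_-}$, choose
$$x_u=2R^{r_u},\qquad K_1>\sum_ux_u,\qquad K_v=0\ \text{ for }v>1.$$
By Lemma 2.2(b) and (c), we have $\lambda_t\le1$ and $q_{ut}\le R^t$. Hence $q_{ut}<x_u$ for $t\le r_u$.

For $t>r_u$, we have $q_{ut}=x_u$. Otherwise, the group of $u$ would have $y=q_{ut}<2R^{t-1}$. But Lemma 2.2(d) gives $y\ge R^t-(m-1)y/2$, and thus $y\ge2R^t/(m+1)\ge2R^{t-1}$. In summary,
$$q_{ut}\le q_{u\tau}=x_u,\quad\text{with equality exactly if }t>r_u.\tag{6}$$

Take $r\ne r'$, say with $r_u<r'_u$, and let $t=r'_u$. Then
$$\bar q_{ut}\le R^{t-1}+R^t/2.\tag{7}$$
Suppose that the midpoint belongs to some outcome. By (6), we have $\bar q_{ut}<\bar q_{u\tau}$ and $\bar g_{1t}<\bar g_{1\tau}$. In period $t$ of this outcome, exit $u$ is therefore below its capacity, and $\lambda_t\le1$.

An exit $w$ that is at its capacity in period $t$ satisfies $\bar q_{wt}\ge\bar q_{w\tau}$. By (6), this implies $t>\max\{r_w,r'_w\}$ and thus $\bar q_{wt}\le2R^{t-1}$. Lemma 2.2(a) and (d) now give
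$$\bar q_{ut}\ge R^t-(m-1)R^{t-1}.$$
Together with (7), this yields $R\le2m$, a contradiction. Lemma 4.1 applies with $\tau^m$ points.

(b) Let $h=\lfloor\tau/N\rfloor$, $R=4h(n+2)$, and $c_v=1+(v-1)/(nR)$. We give every node $j\in V_+\cup V_-$ an offset $o_j$, a load $\ell_{jt}$, and a limit $\Gamma_j$:
$$
\begin{aligned}
o_u&=R,&\ell_{ut}&=q_{ut},&\Gamma_u&=x_u&&\text{for exits }u,\\
o_v&=R+4hv,&\ell_{vt}&=\sum_{v'\le v}g_{v't},&\Gamma_v&=\sum_{v'\le v}K_{v'}&&\text{for entries }v.
\end{aligned}
$$
Node $j$ receives $h$ periods $(j,s)$, $s=1,\dots,h$, with intercept 3 and target $d=o_j+4s<2R$. If $j$ is an exit, its slope in this period is $1/d$, and all other slopes are $m$. If $j$ is an entry, all slopes are $m/d$. Any remaining periods have arbitrary data.

Consider any outcome with $\Gamma_j\ge o_j+2$ for all $j$. We claim that, in period $t=(j,s)$,
$$\ell_{jt}\le d,\qquad\text{and}\qquad\ell_{jt}<\Gamma_j\ \Longrightarrow\ \ell_{jt}>d-1.\tag{8}$$
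Lemma 2.2(c) gives $q_{ut}\le1/b_{ut}$, which proves the first part. For the second, let $\ell_{jt}<\Gamma_j$.

If $j$ is an exit, all exits are below capacity, and total sales are at most $d+1<K_1$. Thus $\lambda_t\le1$, and Lemma 2.2(a) and (d) give $\ell_{jt}\ge d$.

If $j$ is an entry, all exits are below capacity because $d/m<R$. Some entry $v\le j$ is below its booking. Hence $\lambda_t\le c_j$, and the entries after $j$ are unused. Lemma 2.2(a) and (d) give
$$\ell_{jt}=\sum_uq_{ut}\ge d(3-c_j)/2>d-d/(2R)>d-1.$$
This proves (8).

For each $r\in\{0,\dots,h-1\}^N$, choose $z$ such that $\Gamma_j=o_j+4r_j+2$. This is possible because the limits of the entries are increasing. By (8), the load of $j$ in period $(j,s)$ equals $\Gamma_j$ if $s>r_j$, and it is smaller otherwise.

Take $r\ne r'$ and suppose that their midpoint belongs to an outcome. The periods $(j,h)$ show that the limits of this outcome are at least $(\Gamma_j+\Gamma'_j)/2$. Hence (8) applies to it. Without loss of generality, choose $j$ with $r_j<r'_j$, and consider period $t=(j,r'_j)$. The two original loads are $\Gamma_j\le d-2$ and a number at most $d<\Gamma'_j$. Their mean is below $(\Gamma_j+\Gamma'_j)/2$ and is at most $d-1$. This contradicts (8), so Lemma 4.1 applies with $h^N$ points. ∎

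Theorems 3.3 and 4.2 together give the following.

**Corollary 4.3** *Let $r(N,\tau)$ be the least number of integer variables that suffices for a mixed-integer convex formulation of $\mathcal M(U)$, for all instances with $N$ entries and exits and $\tau$ periods and all rational $U>0$. Then $r(N,\tau)=\Theta(N\log\tau)$ for $N,\tau\ge2$. For $\tau\ge N\ge3$,*
$$|r(N,\tau)-N\log_2\tau|=O(N\log N).$$
*The same holds for $\mathcal Q(U)$, and the upper bounds are attained by linear formulations of polynomial size.*

## 5 Complexity of the single-level problem

Section 4 concerns exact descriptions of the market, but an algorithm need not construct such a description. We therefore turn to the *decision version* of (3): given a rational $W^*$, is there a feasible point with welfare at least $W^*$? Below, $\varphi$ denotes a computable function.

### 5.1 An algorithm for trees

**Theorem 5.1** *If the network is a tree and the costs $c_v$ are pairwise distinct, the decision version of (3) can be solved in time $\varphi(|V|)\,\tau^{O(N)}L^{O(1)}$.*

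*Proof* The vector $z=(x,K)$ determines all nominations and, on a tree, all flows. For $K\ne0$, let $\hat\lambda_t(z)$ be the largest multiplier $\lambda_t$ of the period problem. It exists because these multipliers form a closed interval that is bounded above. Indeed, a multiplier above all costs and intercepts would force $g_{vt}=K_v$ for all $v$ and $q_{ut}=0$ for all $u$. For $K=0$, set $\hat\lambda_t=0$. By Remark 2.1, floors that balance the budget exist exactly if
$$\Phi+C\le\sum_t\sum_vK_v\max\{0,\hat\lambda_t(z)-c_v\}.\tag{9}$$

For each $t$, the nominations, the flows, and the terms $\max\{0,\hat\lambda_t-c_v\}$ are functions of $z$. They are defined by first-order formulas over linear inequalities, whose numbers of variables and inequalities are bounded in terms of $|V|$. Fourier–Motzkin elimination therefore yields, in time $\varphi(|V|)L^{O(1)}$, at most $\varphi(|V|)$ hyperplanes in $\mathbb R^N$ with the following property. On each relatively open face of their arrangement in $\mathbb R^N_{\ge0}$, these functions are affine and the flows have constant signs.

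The joint arrangement of all periods has $(\varphi(|V|)\tau)^{O(N)}$ faces. We enumerate them by inserting one hyperplane at a time and solving linear programs.

On each face, the welfare and both sides of (9) are quadratic in $z$. So is the difference $\Delta_{uvt}=p_{ut}^2-p_{vt}^2$ prescribed by the flows on the path from $u$ to $v$. Pressures within the bounds $p^\pm$ exist exactly if
$$\Delta_{uvt}\le(p_u^+)^2-(p_v^-)^2\qquad\text{for all }u,v\in V,\ t\in T.$$
Thus, each face gives a system of $s=O((\varphi(|V|)+|V|^2)\tau)$ weak or strict inequalities of degree at most two in $N$ variables. The solvability of such a system can be decided in time $(2s)^{O(N)}$ times a polynomial in its encoding length [13]. ∎

### 5.2 Optimality of the exponent

Under ETH, no algorithm decides in time $\varphi(\omega)\nu^{o(\omega)}$ whether a graph with $\nu$ vertices has a clique of size $\omega$ [5].

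**Theorem 5.2** *The decision version of (3) is strongly NP-hard and, under ETH, cannot be solved in time $\varphi(|V|)L^{o(|V|)}$. This holds for trees with one entry, one price group, and $C=0$. It also holds if all exit capacities are required to be positive.*

*Proof* Take a graph with vertices $1,\dots,\nu$ and a number $2\le\omega\le\nu$. Set
$$H=4\nu+4,\qquad D=12H^2+2H+3.$$
Each clique vertex will be encoded by a split of the capacity $H$ between two exits. We use the identity
$$\min\{s,\xi\}+\min\{H-s,H-\xi\}=H-|s-\xi|.\tag{10}$$

*The network.* The entry has cost 1. An arc of capacity $D$ leads from it to an exit $u_0$, and an arc of capacity $2H-2$ leads from it to a hub. From the hub, arcs of capacity $H$ lead to $\omega$ inner nodes. The $j$th of them is joined to two exits $u_j$ and $\bar u_j$ by arcs of capacity $H$. Thus, $|V|=3\omega+3$.

Arc capacities are upper flow bounds, and the lower flow bounds are zero. We set $\Lambda_e=1$, $p^-=1$, $p^+=\infty$, and $c_t^{\rm trans}=1/(\tau|E|D^2)$. Hence, only the flow bounds restrict transport, and $\Phi\le1$ for transportable nominations.

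*Test periods.* Let $I=\{\frac12,\frac32,\dots,H-\frac12\}$. Call $(\xi,\xi')\in I^2$ *forbidden* if
$$|\xi-4\beta|+|\xi'-4\beta'|\ge3$$
for all ordered pairs $(\beta,\beta')$ of adjacent vertices.

For all $j<j'$ and every forbidden pair, we create a period with intercept 3. The reciprocal slopes are $12H^2$ at $u_0$ and $\xi,\,H-\xi,\,\xi',\,H-\xi'$ at $u_j,\bar u_j,u_{j'},\bar u_{j'}$, respectively. At all other exits, they are $1/(2\omega)$. By Lemma 2.2(c), these numbers bound the nominations. The hub therefore receives at most $2H+1$, and total sales are at most $D-2$.

*Reward periods.* We add periods $j=0,\dots,\omega$ with intercept $1+P$, where $P=8(D^2+2D\tau)$ and $\tau$ is the total number of periods. The *rewarded* exits are $u_0$ in period 0 and $u_j,\bar u_j$ in period $j\ge1$. They have slope 1, and we denote their total nomination by $R_j$. All other exits have slope $P^2$. By Lemma 2.2(c), they jointly nominate at most $\omega/P\le1$.

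The threshold is $W^*=P(D+\omega H)-D^2$. The welfare equals
$$\sum_t\sum_u\big((a_t-1)q_{ut}-\tfrac12b_{ut}q_{ut}^2\big)-\Phi,$$
and every term of the double sum is nonnegative by Lemma 2.2(c).

*From a clique to a feasible point.* Let $\beta_1,\dots,\beta_\omega$ be a clique. Choose the positive capacities
$$x_{u_0}=X=K=D,\qquad x_{u_j}=4\beta_j,\qquad x_{\bar u_j}=H-4\beta_j.$$

In a reward period $j\ge1$, total sales are at most $H+1<K$, so $\lambda\le1$. A rewarded exit below capacity would give $H>y\ge(P-H-1)/2$ by Lemma 2.2(a) and (d), which is false. Hence $R_j=H$.

In reward period 0, exit $u_0$ is below capacity. Otherwise, we would have $y>0$, the other exits would nominate positive amounts, and total sales would exceed $K$. Lemma 2.2(a) and (d) give
$$D>y\ge(1+P-\lambda)/2-1/2.$$
Thus $\lambda>P-2D\ge2$. It follows that total sales equal $D$, that $R_0\ge D-\omega/P$, and that $\gamma^+\ge1$ at the entry.

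By Lemma 2.2(c) and (10), the hub receives at most $(2H-3)+1$ in a test period. In a reward period, it receives at most $H+1\le2H-2$. All other flow bounds follow from the exit capacities. By Remark 2.1, the floor $f=\Phi/D\le1$ gives a market outcome, and it balances the budget. The welfare is at least
$$P(D+\omega H)-\omega-\tfrac12D^2-\tfrac12\omega H^2-1\ge W^*.$$

*From a feasible point to a clique.* Consider any feasible point with welfare at least $W^*$. A test period contributes at most $2D$. In a reward period, the exits that are not rewarded contribute at most $\omega\le2D$. Thus, $P\sum_jR_j+2D\tau\ge W^*$, which means $\sum_jR_j\ge D+\omega H-\frac18$. The flow bounds give $R_0\le D$ and $R_j\le H$ for $j\ge1$. Hence
$$R_0\ge D-\tfrac18,\qquad R_j\ge H-\tfrac18\quad\text{for }j\ge1.$$

In particular, $K$ and $x_{u_0}$ are at least $D-\frac18$. In every test period, we therefore have $\lambda\le1$, and $u_0$ is below capacity. Lemma 2.2(d) yields
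$$y\ge1-\frac{2H+1}{24H^2}\ge1-\frac1{8H}.$$

Let $s_j\in[0,H]$ be the nomination of $u_j$ in reward period $j$. Then $x_{u_j}\ge s_j$ and $x_{\bar u_j}\ge H-s_j-\frac18$. Choose $\xi_j\in I$ with $|\xi_j-s_j|\le\frac12$. Suppose that $(\xi_j,\xi_{j'})$ is forbidden for some $j<j'$. By Lemma 2.2(a) and (10), the flow to the hub in the corresponding test period is at least
$$\Big(1-\frac1{8H}\Big)\cdot2\Big(H-\frac12-\frac18\Big)\ge2H-\frac32.$$
This exceeds the capacity $2H-2$.

Thus, no such pair is forbidden. The distances in the definition are integers, so there are adjacent vertices $\beta,\beta'$ with $|\xi_j-4\beta|+|\xi_{j'}-4\beta'|\le2$. Both summands are at least $\frac12$, and hence at most $\frac32$. At most one multiple of 4 lies within $\frac32$ of $\xi_j$, so $\beta=\beta_j$ depends only on $j$. The vertices $\beta_1,\dots,\beta_\omega$ are pairwise adjacent.

The size of the instance and all numerators and denominators are polynomially bounded in $\nu$. Since $|V|=3\omega+3$, both claims follow. ∎

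These instances satisfy the assumptions of Theorem 5.1 and have $N=2\omega+2$. Under ETH, the exponent $O(N)$ in that theorem therefore cannot be replaced by $o(N)$.

## 6 Conclusion

The single-level reformulation in [9] makes separate discrete decisions for every entry, exit, and period. Most of them are redundant, because the active sets of at most $N$ periods determine those of the entire horizon. In the worst case, $\Theta(N\log\tau)$ integer variables are necessary and sufficient to describe the market. For a fixed $N\ge3$ and long horizons, this amounts to one binary variable per entry or exit for each doubling of the horizon. On trees with distinct supply costs, the corresponding running time $\tau^{O(N)}$ is attainable, and the order of its exponent is optimal under ETH.

We make no claim about practical solution times. The general formulation uses a decoding circuit and a large constant $M$, and its linear relaxation may be weak. The formulation of Proposition 3.4 is much simpler and covers all test instances of [9], which makes it a natural candidate for a computational study.
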